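# Inversion-free nonexpansive operators for nonlinear first stage problems: the exact smoothness threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid steepest descent method solves a hierarchical convex optimization problem once the first stage solutions are expressed as the fixed points of a nonexpansive operator. For convex functions composed with linear operators, Yamagishi and Yamada gave such an operator that requires no inversion.**

**In this paper, we determine how far this extends to nonlinear monotone problems. Consider the monotone 1-Lipschitzian operators on an infinite dimensional Hilbert space that have a zero in the unit ball and whose Jacobians have a given concave modulus of continuity $\omega$. We allow any deterministic scheme that evaluates the operator a bounded number of times and combines the available vectors with coefficients depending arbitrarily on their inner products. We prove that such a scheme can be nonexpansive on the ball for the whole class, with the zeros in the ball as its fixed points, if and only if $\omega(t)=O(t)$. No modulus suffices if the ball is replaced by the whole space. The positive half needs only two evaluations and applies to inclusions. It also yields an inversion-free nonexpansive operator for convex programs whose constraints have Lipschitzian gradients, given a bound on the norm of a saddle point.**

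## I. INTRODUCTION

Hierarchical convex optimization selects the best solution of a first stage problem according to a second criterion. The hybrid steepest descent method [1] performs this selection through a nonexpansive operator whose fixed points describe the first stage solutions. The resolvent of the first stage problem is such an operator, but evaluating it requires an inversion. An operator that is nonexpansive only in a non-standard inner product, such as that of Condat [2], moves the inversion into the gradient step [3]. Yamagishi and Yamada [4] avoided both difficulties for the minimization of $f+g\circ A$ with $A$ linear, by showing that the linearized augmented Lagrangian operator is nonexpansive in the standard inner product.

Meanwhile, nonlinear constraints, minimax problems and games lead to nonlinear monotone operators that need not be cocoercive. The classical explicit methods [5], [6] solve such problems, but their operators are in general only quasi-nonexpansive. Gorbunov, Loizou and Gidel [7] asked whether the extragradient and optimistic gradient updates come from cocoercive operators, and showed that they do not. This leaves open whether a better designed operator could be nonexpansive.

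In this paper, we answer this question for all deterministic coordinate-free schemes with a bounded number of evaluations. First, we propose a nonexpansive operator that characterizes the solutions in a prescribed ball whenever the skew part of the Jacobian is Lipschitzian (Theorem 1). It also covers nonlinear convex compositions, and can be plugged into the hybrid steepest descent method (Theorem 2). Second, as the main result, we prove that in infinite dimension no weaker modulus of continuity suffices and that the ball cannot be dispensed with (Theorem 3). In particular, no scheme works for Hölder continuous Jacobians of any exponent below one, let alone for all monotone Lipschitzian operators. The schemes may use discontinuous rules and unbounded step sizes, and no convergence rate is required of them.

**Notation:** $\mathcal X,\mathcal K,\mathcal H$ are real Hilbert spaces, and products carry the standard inner product. $D_R$ is the closed ball of radius $R$ about the origin, and $P_C$ is the projection onto $C$. The sets of fixed points and zeros of an operator are denoted by $\mathrm{Fix}$ and $\mathrm{zer}$. $\Gamma_0(\mathcal X)$ is the set of proper lower semicontinuous convex functions. Other terminology follows [8]. All proofs are in the Appendix.

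## II. HYBRID STEEPEST DESCENT METHOD

**Fact 1** ([1]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $\mathrm{Fix}(T)\ne\varnothing$. Let $\Upsilon:\mathcal H\to\mathbb R$ be convex with Lipschitzian and strongly monotone gradient. Suppose that $(\lambda_k)\subset[0,1]$ satisfies $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $\sum|\lambda_k-\lambda_{k+1}|<\infty$. Then, for any $u_0$,*

$$u_{k+1}=Tu_k-\lambda_{k+1}\nabla\Upsilon(Tu_k)\tag{1}$$

*converges strongly to the unique minimizer of $\Upsilon$ over $\mathrm{Fix}(T)$.*

The update (1) is therefore inversion-free whenever $T$ is inversion-free and nonexpansive in the standard inner product.

## III. PROPOSED METHOD AND ITS OPTIMALITY

### A. Proposed operator

Consider the first stage problem

$$\text{find } u_\star\in\mathcal Z:=\mathrm{zer}(M+B),$$

where $M$ is maximally monotone with a computable resolvent and $B:\mathcal H\to\mathcal H$. Fix $R>0$. We treat two cases, each with constants $L>0$, $\Lambda\ge0$ and an auxiliary map $w$.

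**Case I (monotone inclusion).** $B$ is monotone and continuously differentiable. On $D_{8R}$, we have $\|B'\|\le L$, and the skew part $(B'-B'^*)/2$ is $\Lambda$-Lipschitzian. We put $w(u):=u$.

**Case II (nonlinear composition).** The problem is

$$\text{find } x_\star\in\mathcal S_1:=\operatorname*{argmin}_{x\in\mathcal X}\ \big(f(x)+g(h(x))\big),\tag{2}$$

where $f\in\Gamma_0(\mathcal X)$, $g\in\Gamma_0(\mathcal K)$, the map $h:\mathcal X\to\mathcal K$ has a $\Lambda$-Lipschitzian derivative, and $\langle\nu,h(\cdot)\rangle$ is convex for every $\nu\in\operatorname{dom}g^*$. On $\mathcal H=\mathcal X\times\mathcal K$ we put

$$M:=\partial f\times\partial g^*,\qquad B(x,\nu):=(h'(x)^*\nu,\,-h(x)),$$

$$w(x,\nu):=\big(x,\ \mathrm{prox}_{\gamma g^*}(\nu+\gamma h(x))\big),$$

and take $L\ge\|h'(0)\|+16\Lambda R$.

In both cases, choose

$$0<\gamma\le\frac1{14L+54\Lambda R},\qquad \kappa:=20\gamma^2\Lambda^2 .\tag{3}$$

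For $u\in D_R$ and $w=w(u)$, define

$$\begin{cases}p=(I+\gamma M)^{-1}(u-\gamma Bw)\\ Su=p+\frac\gamma2\big(Bw-B(2p-w)\big)\\ \mathcal Tu=(1-\kappa\|u-p\|^2)\,Su.\end{cases}\tag{4}$$

For $u\notin D_R$, put $\mathcal Tu:=\mathcal T(P_{D_R}u)$.

**Theorem 1.** *In Case I or II, suppose that $\mathcal Z\cap D_R\neq\varnothing$. Then (a) $\mathcal T$ is nonexpansive on $\mathcal H$, and (b) $\mathrm{Fix}(\mathcal T)=\mathcal Z\cap D_R$.*

**Remark 1:** In Case II, $\mathcal T$ uses each of $\mathrm{prox}_{\gamma f}$ and $\mathrm{prox}_{\gamma g^*}$ once, and evaluates $h$ and $h'(\cdot)^*\nu$ at two points. Second derivatives need not exist. Taking for $g$ the indicator function of the nonpositive orthant covers convex constraints $h_i(x)\le0$ with Lipschitzian gradients. The constants in (3) are not optimized.

**Remark 2:** If $h$ is linear and $g=\iota_{\{0\}}$, we may take $\Lambda=\kappa=0$. Then (4) is the operator of [4] for $\gamma f$ and $\gamma h$, up to the sign of $\nu$.

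In Case II, $\mathcal Z$ is the set of saddle points of $f(x)+\langle\nu,h(x)\rangle-g^*(\nu)$. If nonempty, it equals $\mathcal S_1\times\mathcal S_1^*$, where $\mathcal S_1^*$ is the closed convex set of dual solutions. Hence Theorem 1 and Fact 1 give the following.

**Theorem 2.** *In Case II, suppose that $\mathcal Z\ne\varnothing$. Let $\psi:\mathcal X\to\mathbb R$ be convex with Lipschitzian and strongly monotone gradient. Let $x_{\star\star}$ minimize $\psi$ over $\mathcal S_1$, and put $u_{\star\star}:=(x_{\star\star},P_{\mathcal S_1^*}(0))$. If $R\ge\|u_{\star\star}\|$, then (1), with $T=\mathcal T$, $\Upsilon(x,\nu)=\psi(x)+\frac12\|\nu\|^2$ and $(\lambda_k)$ as in Fact 1, converges strongly to $u_{\star\star}$.*

### B. The threshold

We now show that the Lipschitz condition and the ball are both unavoidable, already for $M=0$.

An *explicit scheme with at most $m$ evaluations* takes an input $x$, generates

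$$y_i=c_ix+\sum_{j<i}a_{ij}By_j\qquad(i=1,\dots,n+1,\quad n\le m),\tag{5}$$

and returns $T_Bx:=y_{n+1}$. The real numbers $c_i,a_{ij}$, and the decision whether to evaluate at $y_i$ or return it, are arbitrary functions of the Gram matrix of $x,By_1,\dots,By_{i-1}$.

Every deterministic procedure with at most $m$ evaluations whose steps commute with orthogonal transformations has this form. Examples include explicit Runge–Kutta steps, finite differences, and boundedly many line search, Krylov or Anderson steps.

Let $\omega:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and positive on $(0,\infty)$. Let $\mathcal B_\omega$ be the class of monotone, 1-Lipschitzian, continuously differentiable operators $B:\mathcal H\to\mathcal H$ that have a zero in $D_1$ and satisfy

$$\|B'(u)-B'(u')\|\le\omega(\|u-u'\|)\qquad(u,u'\in\mathcal H).\tag{6}$$

We say that a scheme *succeeds on a set $D$* if, for every $B\in\mathcal B_\omega$, the operator $T_B$ is nonexpansive on $D$ and $\mathrm{Fix}(T_B)\cap D=\mathrm{zer}(B)\cap D$. The scheme and the number $m$ may depend on $\omega$.

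**Theorem 3.** *Let $\mathcal H$ be separable and infinite dimensional.*

*(a) An explicit scheme that succeeds on $D_1$ exists if and only if $\sup_{t>0}\omega(t)/t<\infty$. In that case two evaluations suffice.*

*(b) For no $\omega$ does an explicit scheme succeed on $\mathcal H$.*

**Remark 3:** The impossibility also applies to any single scheme intended for $\mathbb R^d$ for all $d$. Indeed, take two runs in $\mathcal H$ and compress $B$ to the span of their vectors and a zero in $D_1$. This preserves the class and the runs, so success in all finite dimensions implies success in $\mathcal H$. The same argument removes separability.

**Remark 4:** Auxiliary variables that at fixed points are prescribed multiples of the solution do not help. Let $Ex:=(\theta_1x,\dots,\theta_dx)$ with $\sum\theta_l^2=1$. Suppose that $\mathbf T$ is computed as in (5) from $d$ input vectors and is nonexpansive on the unit ball of $\mathcal H^d$, with fixed point set $E(\mathrm{zer}(B)\cap D_1)$. Then $T:=E^*\mathbf TE$ is explicit, is nonexpansive, and fixes the zeros in $D_1$. If $Tx=x$ and $z\in D_1$ is a zero, then

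$$\|x-z\|^2\ge\|\mathbf TEx-Ez\|^2=\|x-z\|^2+\|\mathbf TEx-Ex\|^2,$$

so $x$ is a zero. Thus Theorem 3 applies to $T$.

## IV. DISCUSSIONS

### A. Extragradient and forward-backward-forward operators

It was shown in [7] that the extragradient update comes from a cocoercive operator when $B$ is affine, but not in general. Theorem 3 replaces such counterexamples to individual methods by a criterion for all schemes (5). Lipschitzian Jacobians were used in [9] for a different purpose, a last-iterate rate, and [7] showed that they are unnecessary for that rate. For nonexpansiveness they cannot be relaxed.

The map $S$ in (4) is a symmetrized form of Tseng's operator [6]. Its possible expansion is quadratic in the residual $\|u-p\|$, and the last line of (4) absorbs it without moving the fixed points.

Hierarchical problems with nonlinear monotone first stages have already been solved by quasi-nonexpansive operators [10] and by extragradient methods [11]. The point of Theorem 2 is that they also fall within the theory of nonexpansive operators.

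### B. Runge–Kutta methods

The proof of (8) below follows the algebraic stability calculation of Burrage and Butcher [12]. It is classical that explicit Runge–Kutta methods cannot be contractive for all step sizes, because their stability polynomials are unbounded. Sanz-Serna and Zygalakis [13] exhibited an explicit method that fails to be contractive for smooth convex gradient systems at every step size.

Our proof also uses the unboundedness of a polynomial. The fast rotation that would expose it is not 1-Lipschitzian, however. We reproduce its action on one run by a small, variable skew operator.

### C. Impossibility results for splitting

Ryu [14] initiated impossibility theorems for fixed point encodings built from resolvents with fixed scalar coefficients. The coefficients in (5) are adaptive, so we use a resisting oracle in the spirit of [15], which hides a perturbation while preserving every inner product that the scheme sees.

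Theorem 3 does not cover randomized schemes, schemes tailored to one finite dimension or to a block structure, or inner products depending on $B$.

## APPENDIX

### A. Proof of Theorem 1

Fix $u_\star\in\mathcal Z\cap D_R$. For $u\in D_R$, put $r:=u-p$ and $\tilde w:=2p-w$. Let $\Pi=I$ in Case I and $\Pi(x,\nu)=(x,0)$ in Case II. Then

$$w=p+\Pi r,\qquad \tilde w=p-\Pi r .$$

If $r=0$, then $w=p=u$, so $u\in\mathcal Z$. Conversely, $u\in\mathcal Z$ gives $w=p=Su=\mathcal Tu=u$.

In both cases $B$ is $L$-Lipschitzian on $D_{8R}$. Since $\gamma L\le1/14$ and resolvents are nonexpansive, we obtain successively $\|w-u_\star\|\le2.2R$, $\|p-u_\star\|\le2.2R$ and $\|\tilde w-u_\star\|\le6.6R$. Hence $w,\tilde w\in D_{8R}$.

Take $u,u'\in D_R$. Write $\Delta$ for the difference of corresponding quantities, and assume $\rho:=\|r\|\ge\|r'\|$.

**(Decomposition)** We claim that

$$\Delta(Bw)=W\Delta w+e,\qquad W^*=-W,\quad\|W\|\le L,\quad\|e\|^2\le L\langle e,\Delta w\rangle.\tag{7}$$

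The same holds for $\tilde w$, with $\tilde W,\tilde e$ satisfying $\|W-\tilde W\|\le2\Lambda\rho$.

In Case I, average $B'$ over the segment $[w',w]$ and let $W$ be the skew part. The symmetric part lies between $0$ and $LI$, which gives (7).

In Case II, write $w=(x,\nu)$ and $w'=(x',\nu')$, where $\nu,\nu'\in\operatorname{dom}g^*$. Put $x_t:=x'+t\Delta x$, $\bar A:=\int_0^1h'(x_t)\,dt$ and $W(\xi,\mu):=(\bar A^*\mu,-\bar A\xi)$. Then $e=(e_1,0)$ with

$$e_1=\int_0^1\Big[(h'(x)-h'(x_t))^*\nu+(h'(x_t)-h'(x'))^*\nu'\Big]dt.$$

Let $\mathcal C$ be the ball $\{v:\|v\|^2\le L\langle v,\Delta x\rangle\}$. An $L$-Lipschitzian gradient of a convex function is $1/L$-cocoercive (the Baillon–Haddad theorem [8]). So the two terms of the integrand lie in $(1-t)\mathcal C$ and $t\mathcal C$, and $e_1\in\mathcal C$.

In both cases the bound on $W-\tilde W$ follows from $\|w-\tilde w\|,\|w'-\tilde w'\|\le2\rho$.

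**(Expansion of $S$)** Put $d:=\frac\gamma2(\Delta(Bw)-\Delta(B\tilde w))$ and $E:=\|e\|^2+\|\tilde e\|^2$. Since $r-\gamma Bw\in\gamma Mp$, monotonicity of $M$ and (7) give

$$\begin{aligned}\langle\Delta r-d,\Delta p\rangle&\ge\tfrac\gamma2\langle\Delta(Bw)+\Delta(B\tilde w),\Delta p\rangle\\&=\tfrac\gamma2\big(\langle\Delta(Bw),\Delta w\rangle+\langle\Delta(B\tilde w),\Delta\tilde w\rangle\big)-\langle d,\Pi\Delta r\rangle\\&\ge\tfrac{\gamma}{2L}E-\|d\|\|\Delta r\|.\end{aligned}$$

As $\Delta(Su)=\Delta p+d$ and $\Delta u=\Delta p+\Delta r$,

$$\begin{aligned}\|\Delta(Su)\|^2-\|\Delta u\|^2&=\|d\|^2-\|\Delta r\|^2-2\langle\Delta r-d,\Delta p\rangle\\&\le5\|d\|^2-\tfrac34\|\Delta r\|^2-\tfrac\gamma LE.\end{aligned}$$

Moreover,

$$\tfrac2\gamma d=e-\tilde e+(W-\tilde W)\Delta u-W(I-\Pi)\Delta r+\tilde W(I+\Pi)\Delta r,$$

so $\|d\|^2\le\gamma^2(E+4\Lambda^2\rho^2\|\Delta u\|^2+9L^2\|\Delta r\|^2)$. By (3),

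$$\|\Delta(Su)\|^2\le(1+\kappa\rho^2)\|\Delta u\|^2-\tfrac12\|\Delta r\|^2.\tag{8}$$

**(Damping)** By (3), $\kappa R^2\le1/144$. Taking $u'=u_\star$ in (8) gives

$$\|Su-u_\star\|^2\le\|u-u_\star\|^2-\tfrac{17}{36}\|r\|^2.$$

Hence $\|Su\|\le3R$ and $\|r\|\le3R$ on $D_R$, and $\alpha:=\kappa\rho^2\le1/16$.

For general $u'$, we have $0\le\|r\|^2-\|r'\|^2\le2\rho\|\Delta r\|$. Therefore

$$\|\Delta(\mathcal Tu)\|\le(1-\alpha)\|\Delta(Su)\|+6R\sqrt{\alpha\kappa}\,\|\Delta r\|.$$

The Cauchy–Schwarz inequality and (8) yield

$$\|\Delta(\mathcal Tu)\|^2\le(1-\alpha)\|\Delta(Su)\|^2+36\kappa R^2\|\Delta r\|^2\le\|\Delta u\|^2-\tfrac15\|\Delta r\|^2.$$

This proves (a). If $\mathcal Tu=u$, apply the last inequality to $\hat u:=P_{D_R}u$ and $u_\star$:

$$\|u-u_\star\|^2\le\|u-u_\star\|^2-\|u-\hat u\|^2-\tfrac15\|r(\hat u)\|^2.$$

Thus $u\in\mathcal Z\cap D_R$, which proves (b). ∎

### B. Proof of Theorem 3

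If $\Lambda:=\sup\omega(t)/t<\infty$, apply Theorem 1 with $M=0$ and $L=R=1$. It shows that

$$T_Bx=(1-\kappa\gamma^2\|Bx\|^2)\Big(x-\tfrac\gamma2\big(Bx+B(x-2\gamma Bx)\big)\Big)$$

succeeds on $D_1$.

For the remaining assertions, suppose that a scheme with at most $m\ge1$ evaluations succeeds on $D_1$. We may assume that it never evaluates twice at one point, since a repetition can be detected from the Gram matrix and the old value reused. The notation below is independent of Appendix A.

We say that a map *has modulus $\omega$* if it satisfies (6). Concavity and monotonicity of $\omega$ give

$$\omega(d)\ge\omega(\ell)\min\{1,d/\ell\}\qquad(d,\ell>0).\tag{9}$$

In particular, a map whose first two derivatives are uniformly small enough has modulus $\omega/4$.

**(The test operator)** Write $\mathcal H=\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$, with variables $(t,s,v)$, as follows.

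- $\mathcal H_1$ has an orthonormal basis $e_0,e_1,\dots$. Put $\varepsilon_0:=0$ and $\varepsilon_k:=2^{-k-2}$ for $k\ge1$. Define a skew operator $U$, of norm at most $1/4$, by $Ue_0=0$ and $Ue_k=\varepsilon_ke_{k+1}-\varepsilon_{k-1}e_{k-1}$.
- $\mathcal H_2:=(\mathbb R\oplus\mathbb R\oplus\ell^2)^{m+1}$. The operator $J$ multiplies block $l$ by $\lambda_l$, where $\lambda_0,\dots,\lambda_m\in[\frac14,\frac12]$ are distinct. With $b:=1/(4\sqrt{m+1})$, let $z$ have all blocks $(b,0,0)$, and let $q$ have all blocks $(0,b,0)$.
- $\mathcal H_3:=\mathbb R\oplus\mathbb C$, regarded as a real space.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\sigma\in\mathcal H_2$ and integers $r\ge1$, put $\chi_r(\sigma):=\chi(2^r\|\sigma\|)$.

Let $\Gamma(\sigma):=e^{-\|\sigma\|^2/2}(\sigma^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Gamma(\sigma),\Gamma(\sigma')\rangle=e^{-\|\sigma-\sigma'\|^2/2}$. This kernel is translation invariant and strictly positive definite. Hence $\Gamma$ has bounded derivatives, and its values at distinct points are linearly independent. For $\xi>0$, define

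$$\Phi(\sigma):=\xi\Big(\Gamma(\sigma)-\Gamma(0),\ \big(2^{-r^2}(1-\chi_r(\sigma)),\ 2^{-r^2}\chi_r(\sigma)\sigma\big)_{r\ge1}\Big),$$

and identify its separable target with $\ell^2$. Then $\Phi$ is smooth, $\Phi(0)=0$, and:

(Φ1) Its values at distinct nonzero points are linearly independent.

(Φ2) For each $r$, both $1-\chi_r(\sigma)$ and $\chi_r(\sigma)\sigma$ are images of $\Phi(\sigma)$ under bounded linear maps.

Let $G(s)$ be $J(s-z)$ with $(0,0,\Phi(s-z))$ added to every block. Fix $\xi$ so small that $\|G'-J\|\le1/8$ and $G$ has modulus $\omega/4$. Then

$$B_0(t,s,v):=(Ut,G(s),0)$$

belongs to $\mathcal B_\omega$ and vanishes at $(\theta e_0,z,0)$ for every $\theta\in\mathbb R$. We run the scheme for $B_0$ at

$$x_k:=\big(\tfrac12e_0+\tfrac14e_k,\ z+\varepsilon_kq,\ 0\big)\in D_1\qquad(k\ge1).$$

Write $T=T_{B_0}$ and $\varepsilon=\varepsilon_k$. Constants $C$ and $C_r$ are independent of $k$ and may change from line to line.

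The run at $x_k$ determines $n$, a vector $c=(c_i)\in\mathbb R^{n+1}$, and a strictly lower triangular matrix $A=(a_{ij})$ of order $n+1$. Let $s_i=z+\sigma_i$ be the $\mathcal H_2$-component of $y_i$. Put $b_0:=z+\varepsilon q$ and $b_j:=G(s_j)$.

We claim that $\sigma_1,\dots,\sigma_n$ are distinct and nonzero, and that $b_0,\dots,b_n$ are linearly independent. Suppose that $\sigma_1,\dots,\sigma_{i-1}$ are distinct and nonzero. In each block, the $\ell^2$-coordinate of $b_j$ is $\Phi(\sigma_j)$ plus a combination of the earlier $\Phi(\sigma_l)$, while that of $b_0$ is zero. By (Φ1), $b_0,\dots,b_{i-1}$ are independent. Hence $s_i=s_j$ with $j<i\le n$ would force equal coefficients and so $y_i=y_j$, which is excluded. Also, $s_i=z$ would force all $a_{ij}=0$ and $z=c_i(z+\varepsilon q)$, which is impossible. The claim follows by induction.

**(Hidden perturbations)** Call a smooth map $N:\mathcal H_2\oplus\mathcal H_3\to\mathcal H_3$ *admissible* if it is odd in $v$, satisfies $\|N'\|\le1/8$, has modulus $\omega/2$, and makes $(s,v)\mapsto(G(s),N(s,v))$ strongly monotone.

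**Lemma 1.** *Let $N$ be admissible, $K_j:=\partial_vN(s_j,0)$ and $\alpha_0\in\mathcal H_3$. Define*

$$\alpha_i=c_i\alpha_0+\sum_{1\le j<i}a_{ij}K_j\alpha_j\qquad(1\le i\le n+1).\tag{10}$$

*Then $\|\alpha_{n+1}\|\le\|\alpha_0\|$.*

*Proof.* For small $\delta>0$, we recursively construct $(\tilde b_j,w_j)\in\mathcal H_2\oplus\mathcal H_3$ and

$$(\tilde s_i,v_i):=c_i(\tilde b_0,w_0)+\sum_{1\le j<i}a_{ij}(\tilde b_j,w_j).$$

Take $w_0:=\delta\alpha_0$, and $w_j:=N(\tilde s_j,v_j)$ for $j\ge1$. Once $w_j$ is known, choose $\tilde b_j$ such that

$$\langle\tilde b_j,\tilde b_l\rangle+\langle w_j,w_l\rangle=\langle b_j,b_l\rangle\qquad(0\le l\le j).\tag{11}$$

At $\delta=0$ this system is solved by $b_j$, and its gradients $b_0,\dots,b_{j-1},2b_j$ are independent. By induction and the implicit function theorem, there are solutions with $\tilde b_j\to b_j$ as $\delta\to0$. Since $N(s,0)=0$, the same induction gives $\tilde s_i\to s_i$ and $v_i/\delta\to\alpha_i$.

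Fix smooth bump functions $\phi_j$, equal to $1$ near $s_j$, whose supports are disjoint and avoid $z$. Put

$$\tilde G:=G+\sum_{j=1}^n\phi_j(\cdot)\big(\tilde b_j-G(\tilde s_j)\big).$$

The first two derivatives of $\tilde G-G$ tend uniformly to zero. So, for small $\delta$, the operator $B(t,s,v):=(Ut,\tilde G(s),N(s,v))$ belongs to $\mathcal B_\omega$, and $\tilde G(\tilde s_j)=\tilde b_j$.

Run the scheme for $B$ at the two inputs $(\frac12e_0+\frac14e_k,\tilde b_0,\pm\delta\alpha_0)\in D_1$. By (11) and induction, it sees the same Gram matrices as in the original run and chooses the same coefficients. The two outputs therefore differ by $(0,0,2v_{n+1})$. Nonexpansiveness gives $\|v_{n+1}\|\le\delta\|\alpha_0\|$. Divide by $\delta$ and let $\delta\to0$. ∎

**(Small damping and a nonvanishing step)** Define a real polynomial of degree at most $m$ by

$$Q_k(\lambda):=1-\big[(I-\lambda A)^{-1}c\big]_{n+1}.$$

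Thus $Q_k(0)=1-c_{n+1}$ and $Q_k'(0)=-(Ac)_{n+1}$.

**Lemma 2.** *There is $d_\infty>0$ such that, for all large $k$,*

$$|1-c_{n+1}|\le C\varepsilon^2,\qquad\|\sigma_{n+1}\|\le C\varepsilon,\qquad Q_k'(0)\ge d_\infty.$$

*If the scheme succeeds on $\mathcal H$, then $c_{n+1}=1$.*

*Proof.* Let $\|Q\|$ denote the sum of the absolute values of the coefficients of $Q$. For $\operatorname{Re}\lambda>0$ and $|\lambda|\le1/8$, the map $N(s,(v_1,v_2)):=((\operatorname{Re}\lambda)v_1,\lambda v_2)$ is admissible. Lemma 1 with $\alpha_0=(0,1)$ gives $|1-Q_k(\lambda)|\le1$. Hence $\|Q_k\|\le C$, and $\operatorname{Re}Q_k\ge0$ on this half-disc.

The operator $B_0$ is linear on $\mathcal H_1$ and on the second coordinates of the blocks of $\mathcal H_2$. The corresponding components of $x_k-Tx_k$ are thus $\frac12Q_k(0)e_0+\frac14Q_k(U)e_k$ and $\varepsilon Q_k(J)q$. Note also that

$$\langle Ue_k,e_k\rangle=0,\qquad \langle U^je_l,e_{l'}\rangle=O(\varepsilon_k^2)\quad(j\ge2,\ \ l,l'\in\{k,k+1\}).$$

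Nonexpansiveness relative to the fixed point $x_\star=(\theta e_0,z,0)$ now gives

$$\tfrac12\|x_k-Tx_k\|^2\le\langle x_k-Tx_k,x_k-x_\star\rangle=\big(\tfrac5{16}-\tfrac\theta2\big)Q_k(0)+O(\varepsilon^2\|Q_k\|),$$

with an error term independent of $\theta$. The choices $\theta=\frac14,\frac34$ keep $x_\star$ in $D_1$ and give factors of opposite signs. Hence

$$|Q_k(0)|+\|x_k-Tx_k\|^2\le C\varepsilon^2\|Q_k\|.\tag{12}$$

This proves the first two bounds. It also shows that $Q_k\ne0$, because $B_0x_k\ne0$ and so $Tx_k\neq x_k$. If the scheme succeeds on $\mathcal H$, every real $\theta$ is allowed, which forces $Q_k(0)=0$.

Put $d_k:=Q_k'(0)$. We have $\liminf d_k/\|Q_k\|>0$. Otherwise, by (12), a subsequence of $Q_k/\|Q_k\|$ would tend to a nonzero real polynomial $Q$ with $Q(0)=0$, $Q'(0)\le0$ and $\operatorname{Re}Q\ge0$ on the half-disc. Its lowest order term would be a negative multiple of $\lambda$ or have degree at least two. Either has negative real part along some ray in the right half-plane, a contradiction.

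Finally, $I-T$ is monotone on $D_1$. Since $\langle Ue_k,e_{k+1}\rangle=\varepsilon_k$, for large $k$ we obtain

$$\begin{aligned}0&\le\langle(I-T)x_k-(I-T)x_{k+1},\,x_k-x_{k+1}\rangle\\&\le\tfrac1{16}\varepsilon_k(d_{k+1}-d_k)+C\varepsilon_k^2(d_k+d_{k+1}).\end{aligned}$$

Thus $d_{k+1}\ge(1-C\varepsilon_k)d_k>0$ for large $k$. Since $\sum\varepsilon_k<\infty$, the $d_k$ are eventually bounded away from zero. ∎

**(Cutting off distant evaluations)** Put $\tau_0:=4m/d_\infty$ and $X_r:=\operatorname{diag}(\chi_r(\sigma_i))_{i\le n+1}$. Call $u\in\mathbb C^{n+1}$ *$C$-linear* if $u_i=F\sigma_i$ for all $i$, for some real-linear $F:\mathcal H_2\to\mathbb C$ with $\|F\|\le C$. The next lemma takes the place of any bound on the coefficients of the scheme.

**Lemma 3.** *The vector $c-\mathbf 1$ is $C$-linear. For each $r$ and all sufficiently large $k$, there is $\tau\in[-\tau_0,\tau_0]$ such that $p:=(I-\mathrm i\tau AX_r)^{-1}c$ satisfies $|p_{n+1}|\ge2$ and $\varepsilon p$ is $C_r$-linear.*

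*Proof.* Let $\varphi:=(\Phi(\sigma_i))_i$ and $\Psi:=(b(c-\mathbf 1),\,b\varepsilon c,\,A\varphi)$. By (5), the $l$-th blocks of the $\sigma_i$ form the vector

$$(I-\lambda_lA)^{-1}\Psi=\sum_{j=0}^m\lambda_l^jA^j\Psi .$$

Inverting the Vandermonde matrix expresses $\Psi_i$ and $(A\Psi)_i$ as fixed linear combinations of the blocks of $\sigma_i$. So $c-\mathbf 1$, $A(c-\mathbf 1)$, $\varepsilon c$ and $\varepsilon Ac$ are $C$-linear, and $(A\varphi)_i$ is a fixed bounded linear image of $\sigma_i$.

Combining the last fact with (Φ2) has two consequences. First, $A(\mathbf 1-X_r\mathbf 1)$ is $C_r$-linear. Second, if $u$ is $1$-linear, then $(X_ru)_i=F(\chi_r(\sigma_i)\sigma_i)$, so $AX_ru$ is $C_r$-linear. It follows that

$$AX_rc-Ac=AX_r(c-\mathbf 1)-A(\mathbf 1-X_r\mathbf 1)-A(c-\mathbf 1)\tag{13}$$

is $C_r$-linear. Hence so are $\varepsilon AX_rc$ and, uniformly for $|\tau|\le\tau_0$,

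$$\varepsilon p=\sum_{j=0}^m(\mathrm i\tau)^j\varepsilon(AX_r)^jc.$$

By Lemma 2, the last entry of (13) has absolute value at most $C_r\varepsilon$. Thus $|(AX_rc)_{n+1}|\ge d_\infty/2$ for large $k$. This number is the absolute value of the derivative at $0$ of the polynomial $\tau\mapsto p_{n+1}$. Bernstein's inequality states that $|P'(0)|\le(m/\tau_0)\max_{[-\tau_0,\tau_0]}|P|$ when $\deg P\le m$. It provides the required $\tau$. ∎

**(The contradiction)** Assume either (a) that $\omega(t)/t$ is unbounded, so that it tends to infinity as $t\downarrow0$ by concavity, or (b) that the scheme succeeds on $\mathcal H$.

By Lemma 2, there is $\beta_0>0$ with $1-c_{n+1}^2\le\beta_0^2\varepsilon^2$ for large $k$. In case (a), take $\beta=\beta_0$. In case (b), $c_{n+1}=1$, and any $\beta\in(0,\beta_0]$ may be used.

Fix $r$, and take $\tau,p$ from Lemma 3. Define the skew operator $\Omega(v_1,v_2):=(0,\mathrm i\tau v_2)$ on $\mathcal H_3$. Put $\alpha_0:=(1,\beta\varepsilon)$ and $\alpha_i:=(c_i,\beta\varepsilon p_i)$. Then

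$$\alpha_i=c_i\alpha_0+\sum_{1\le j<i}a_{ij}\chi_r(\sigma_j)\Omega\alpha_j,\qquad\|\alpha_{n+1}\|^2\ge1+3\beta^2\varepsilon^2>\|\alpha_0\|^2.\tag{14}$$

The operator $\Omega$ may be large, but we need to reproduce its action only on the vectors $\alpha_j$.

By Lemma 3, $\alpha_i=\alpha(\sigma_i)$ for $i\ge1$, where $\alpha(\sigma)=(1+F_0\sigma,\ \beta F_1\sigma)$ with $\|F_0\|\le C$ and $\|F_1\|\le C_r$. Choose $\ell_r\in(0,1]$, independent of $k$ and $\beta\le\beta_0$, such that $\|\alpha(\sigma)\|\ge1/2$ for $\|\sigma\|\le2\ell_r$. For $0<\ell\le\ell_r$, define

$$K(\sigma)v:=\chi\Big(\frac{\|\sigma\|}\ell\Big)\,\frac{\langle\alpha(\sigma),v\rangle\,\Omega\alpha(\sigma)-\langle\Omega\alpha(\sigma),v\rangle\,\alpha(\sigma)}{\|\alpha(\sigma)\|^2},$$

extended by zero for $\|\sigma\|>2\ell$. This operator is skew, and

$$K(\sigma_j)\alpha_j=\chi(\|\sigma_j\|/\ell)\,\Omega\alpha_j.\tag{15}$$

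The map $\sigma\mapsto\Omega\alpha(\sigma)$ is linear with norm at most $C_r\beta$. Hence $K(\sigma)=\eta\hat K(\sigma/\ell)$, where $\eta:=C_r\beta\ell$ and where $\hat K$ and its first two derivatives are bounded by $1$.

Put $\rho(v):=\|v\|^2/(1+\|v\|^2)$. For $0<\zeta\le1/16$, define

$$\hat N(\sigma,v):=\chi(\|v\|)\hat K(\sigma)v+C_0\rho(v)v,\qquad N(s,v):=\zeta v+\eta\ell\,\hat N\Big(\frac{s-z}\ell,\frac v\ell\Big).$$

Then $N$ is odd in $v$, and $\partial_vN(s_j,0)=\zeta I+K(\sigma_j)$.

The $v$-derivative of the first term of $\hat N$ is skew, apart from a bounded term supported where $1\le\|v\|\le2$. The derivative of $\rho(v)v$ is at least $\rho(v)I$. So, for a suitable constant $C_0$ depending only on $\chi$, the symmetric part of $\partial_v\hat N$ is at least $\rho(v)I$. Also, $\|\partial_\sigma\hat N\|\le\sqrt{5\rho(v)}$. With $\rho=\rho(v/\ell)$, the quadratic form of the Jacobian of $(G,N)$ in a direction $(\dot s,\dot v)$ is therefore at least

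$$\tfrac18\|\dot s\|^2-\eta\sqrt{5\rho}\,\|\dot s\|\|\dot v\|+(\zeta+\eta\rho)\|\dot v\|^2\ge\big(\tfrac18-\tfrac54\eta\big)\|\dot s\|^2+\zeta\|\dot v\|^2.$$

The first two derivatives of $\hat N$ are bounded by a constant $C_1$ depending only on $\chi$. Thus $\|N'\|\le\zeta+C_1\eta$, and $N'$ varies by at most $2C_1\eta\min\{1,d/\ell\}$ over a distance $d$. By (9), $N$ is admissible provided that

$$C_r\beta\ell\le c_*\min\{1,\omega(\ell)\},\tag{16}$$

where $c_*>0$ depends only on $\chi$. In case (a), decrease $\ell_r$ so that (16) holds for all $\ell\le\ell_r$. In case (b), the same is achieved by choosing $\beta$ small in terms of $r$, since $\omega(\ell)\ge\ell\,\omega(1)$. Neither choice depends on $k$.

It remains to match the cutoffs in (14) and (15). Choose integers $1=r_0<r_1<\dots<r_{m+1}$ with $2^{1-r_{l+1}}\le\ell_{r_l}$. Then fix $k$ so large that Lemmas 2 and 3 apply for $r_0,\dots,r_m$. There are at most $m$ evaluation points, so one of the $m+1$ disjoint intervals $(2^{1-r_{l+1}},2^{1-r_l}]$ contains none of $\|\sigma_1\|,\dots,\|\sigma_n\|$.

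For this $l$, take $r:=r_l$ and $\ell:=2^{1-r_{l+1}}\le2^{-r}$. Every $j\le n$ satisfies $\|\sigma_j\|\le\ell$ or $\|\sigma_j\|>2^{1-r}$. In both situations $\chi(\|\sigma_j\|/\ell)=\chi_r(\sigma_j)$.

By (15), the recursion in (14) is now exactly (10) with $K_j=K(\sigma_j)$. Applying Lemma 1 to $N$ and letting $\zeta\downarrow0$ gives $\|\alpha_{n+1}\|\le\|\alpha_0\|$. This contradicts (14), and proves both the necessity in (a) and assertion (b). ∎
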